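# Complex Poles and the Convergence of Sum-of-Rational Peak Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-rational Sum of Squares (SOS) hierarchy of Miller and Smith bounds the peak of a state function along a rational system whose denominators are positive on the real domain. This paper asks whether the complex zeros of those denominators slow the hierarchy down. For problems with nondegenerate optimizers, we prove a convergence rate determined by the analytic continuation of the optimal trajectories, as curves in complex space-time. A zero of a single denominator does not affect this rate. An obstruction can arise only where two denominators vanish together on the continued curve, and it is decided by a finite linear system. When the curve and its costate continue globally, the hierarchy converges faster than every geometric sequence exactly when there is no obstruction. Such convergence holds for scalar Michaelis–Menten kinetics, however close the pole is. In an obstructed example, clearing denominators is exact at the first level, while the sum-of-rational hierarchy is never exact and has a geometric rate that we compute exactly.

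## I. Introduction

Peak estimation seeks the largest value that a state function $p$ takes along the trajectories leaving an initial set $X_0$. We consider dynamics on a state set $X\subset\mathbb R^n$ of the form

$$\dot x=f(t,x)=f_0(t,x)+\sum_{\ell=1}^L\frac{N_\ell(t,x)}{D_\ell(t,x)},\tag{1}$$

with polynomial vectors $f_0,N_\ell$ and scalar polynomials $D_\ell$. The solution starting at $\xi$ is written $x(t\mid\xi)$.

**Problem 1.** Find a stopping time and an initial state that attain

$$P^*=\max\{p(x(t\mid\xi)):\ t\in[0,T],\ \xi\in X_0,\ x(s\mid\xi)\in X\ \ \forall s\in[0,t]\}.$$

Problem 1 has a convex reformulation in occupation measures and auxiliary functions [2], [3]. Miller and Smith [1] truncate it by giving each term of (1) its own polynomial multiplier $q_\ell$, following the static method of [4]. They prove convergence without a rate. On two examples, they report better bounds than those obtained by clearing to a common denominator [5].

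Each $q_\ell$ has to majorize a rational function with denominator $D_\ell$. Polynomial approximation of such a function is limited by its nearest complex pole. This raises the question studied here: *do complex poles limit the hierarchy as well, and if so, which ones?*

General rate estimates for dynamical SOS hierarchies are logarithmic or algebraic in the degree [6], [7]. The static sum-of-rational hierarchy is analyzed in [8] through polynomial approximation of the individual ratios. Recent work on scalar peak estimation proves convergence without state bounds, but gives no rate [9]. Worst-case rates are algebraic even for static problems, with optimal orders announced in [10], so faster rates require extra structure. They are known for nondegenerate trigonometric minimization [11] and for volumes of quasi-homogeneous sets [12]. Smooth SOS decompositions in optimal control appear in [13]. The idea of truncating a nonpolynomial SOS certificate is taken from [11] and [14]. We know of no earlier result that relates the rate of an SOS hierarchy to complex trajectories or to intersections of poles.

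This paper contributes:

- An explicit geometric rate that is unaffected by zeros of a single denominator (Theorem 11).
- A geometric lower bound caused by obstructed common zeros (Theorem 14).
- A necessary and sufficient condition for faster-than-geometric convergence when the optimal trajectories continue globally (Corollary 15).
- A system on which clearing denominators is exact and the sum-of-rational hierarchy is not, with its exact rate (Theorem 17).

Section II fixes notation and recalls the SOS programs. Section III continues the optimal trajectories and defines obstructed points. Section IV proves the rate bounds. Section V treats two examples, and Section VI concludes. Appendix A constructs a smooth optimal auxiliary function. Appendix B builds and truncates holomorphic certificates.

## II. Preliminaries

### A. Notation

Write $z=(t,x)$, $K=[0,T]\times X$ and $S_0=\{0\}\times X_0$. The interval $[0,T]$ is described by $t(T-t)\ge0$. The symbol $d$ denotes the gradient in all of $z$. Positive constants $c,C$ are independent of the level $k$ and may change between lines.

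For a set $S$ described by polynomial constraints $g_j\ge0$, with $g_0=1$, the cone $\Sigma[S]$ consists of the sums $\sum_j\sigma_jg_j$ with SOS multipliers $\sigma_j$. An equality counts here as two inequalities. The truncation $\Sigma[S]_{\le m}$ requires $\deg\sigma_j\le m$. The set is *ball-constrained* if $b-|z|^2\in\Sigma[S]$ for some constant $b$.

A constrained local optimizer is *nondegenerate* if the active constraint gradients are independent and both strict complementarity and the second-order sufficient condition hold. Nondegeneracy implies quadratic growth. It persists under perturbations that keep the gradient at the optimizer and change the Hessian slightly.

### B. SOS Programs

Two assumptions hold throughout:

- **A1:** The sets $\emptyset\ne X_0\subseteq X$ are ball-constrained, and $p$ is a polynomial.
- **A2:** Every $D_\ell$ is positive on $K$.

Let $\mathcal L_fv=\partial_tv+f\cdot\nabla_xv$. Given functions $v,q_1,\dots,q_L$, define the slacks

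$$F_0=-\mathcal L_{f_0}v-\sum_\ell q_\ell,\qquad F_\ell=D_\ell q_\ell-N_\ell\cdot\nabla_xv.$$

The sum-of-rational bound $d_{r,k}$ is the infimum of $\gamma$ over polynomials $v,q_\ell$ of degree at most $2k$ such that

$$\gamma-v(0,\cdot)\in\Sigma[X_0],\qquad v-p\in\Sigma[K],\qquad F_0,\dots,F_L\in\Sigma[K].\tag{2}$$

Put $\Phi=\prod_\ell D_\ell$ and $\Phi_\ell=\Phi/D_\ell$. Let $Z=\Phi\cdot(1,f)$, a polynomial vector field with $Zv=\Phi\mathcal L_fv$. Then

$$-Zv=\Phi F_0+\sum_\ell\Phi_\ell F_\ell.\tag{3}$$

The cleared bound $d_{c,k}$ replaces the slack constraints in (2) by $-Zv\in\Sigma[K]$. In both programs, the cones are truncated at degree $2k$ plus the fixed offsets of [1]. These offsets do not affect our asymptotic statements. A feasible $v$ is nonincreasing along trajectories in $X$, so both bounds are at least $P^*$.

We use two published Positivstellensätze.

**Theorem 2.** Let $S$ be ball-constrained.

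(a) (Putinar [15], Scherer and Hol [16].) A symmetric polynomial matrix that is positive definite on $S$ equals $\sum_jg_jP_j^\top P_j$ for some polynomial matrices $P_j$.

(b) (Nie [17].) Let the polynomial $Q$ be nonnegative on $S$, and let each of its zeros in $S$ be a nondegenerate minimizer. Then there is an $m$ such that $Q+\varepsilon\in\Sigma[S]_{\le m}$ for all $\varepsilon>0$.

### C. Complex Neighborhoods

For $R\ge1$, define the compact, polynomially convex set

$$K_R=\{z\in\mathbb C^{n+1}:\ |Q(z)|\le R^{\deg Q}\max_K|Q|\ \text{ for all polynomials }Q\}.$$

These are the sublevel sets of Siciak's extremal function [18]. For a box they are products of Bernstein ellipses. Since $K$ is real, $K_1=K$.

**Lemma 3.** Let $U\supset K_R$ be open. There are $r>R$, integers $d_j\ge1$, and finitely many real polynomials $\psi_j$ with $\deg\psi_j\le d_j$ and $\max_K|\psi_j|<1$, such that

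$$K_R\subset\Pi:=\{z:|\psi_j(z)|<r^{d_j}\ \ \forall j\}\subset U.$$

The first $n+1$ of them can be chosen as $z_j/b$ for a constant $b$, with $d_j=1$.

*Proof.* Take $b>\max_K|z|$. For $z\notin U$, there is a polynomial $Q$ with $\max_K|Q|<1$ and $|Q(z)|>R^{\deg Q}$. Write $Q^m=Q_1+iQ_2$ with real polynomials $Q_1,Q_2$. Both have modulus less than $1$ on $K$. For large $m$, one has modulus greater than $R^{m\deg Q}$ at $z$. Finitely many such strict inequalities cover the compact set $\{\max_j|z_j|\le b(R+1)\}\setminus U$. They still cover it when $R$ is replaced by a slightly larger $r<R+1$. ∎

Let $\mathcal O_R$ be the ring of functions holomorphic near $K_R$ that satisfy $F(\bar z)=\overline{F(z)}$. The sets $\Pi$ are Stein, so the following classical facts apply near $K_R$ [19]:

- Coherent sheaves have finitely many generating sections (Cartan's Theorem A).
- Surjections of coherent sheaves are surjective on sections (Cartan's Theorem B).
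- Holomorphic functions are uniform limits of polynomials on $K_R$ (Oka–Weil).

For conjugation-invariant data, these statements hold over $\mathcal O_R$, by taking real and imaginary parts with respect to the involution $F\mapsto\overline{F(\bar z)}$.

## III. The Complex Optimal Trajectory

### A. Assumptions

Let $J(t,\xi)=p(x(t\mid\xi))$. From now on we also impose:

- **A3:** Problem 1 has finitely many optimizers $(t_i,\xi_i)$, with distinct $\xi_i$. Each is a nondegenerate local maximizer of $J$ on $[0,T]\times X_0$. All constraints of $X$ are strict at $x(t_i\mid\xi_i)$.

Some condition of this kind is needed. For $f=0$ and $X_0=X$, setting $t=0$ in (2) gives a static certificate for $\gamma-p$, and static hierarchies can converge only algebraically [10].

Let $\bar t_i\in(0,T]$ be the last time up to which $x(\cdot\mid\xi_i)$ stays in $X$. Let $\Gamma_i$ be its graph over $[0,\bar t_i]$, and set $\Gamma=\bigcup_i\Gamma_i$ and $z_i=(t_i,x(t_i\mid\xi_i))$. The constraints of $X$ are analytic along the trajectory. Hence, if $\bar t_i<T$, the trajectory lies outside $X$ on an interval $(\bar t_i,\bar t_i+\tau)$.

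The *costate* $\lambda=(\lambda_t,\lambda_x)$ on $\Gamma_i$ is defined by

$$\dot\lambda_x=-(\partial_xf)^\top\lambda_x,\qquad\lambda_x(t_i)=\nabla p(x(t_i\mid\xi_i)),\qquad\lambda_t=-\lambda_x\cdot f.\tag{4}$$

### B. Continuation

**Definition 4.** Let $U\supset K$ be open in $\mathbb C^{n+1}$ and conjugation-invariant. A *continuation* to $U$ is a closed, conjugation-invariant, one-dimensional complex submanifold $\mathcal C\subset U$ such that $\mathcal C\cap K=\Gamma$, every component of $\mathcal C$ meets $\Gamma$, and $\lambda$ extends holomorphically to $\mathcal C$.

A continuation to some neighborhood of $K$ always exists. Take the graphs of the solutions over thin complex neighborhoods of the intervals $[0,\bar t_i]$, and let $U$ be the complement of their boundary curves. No denominator vanishes on this continuation.

In general $\mathcal C$ need not be a graph over $t$. If only $D_\ell$ vanishes at a point and $N_\ell\neq0$ there, then $Z=(0,\Phi_\ell N_\ell)\ne0$ at that point. The curve passes through smoothly, although $x(t)$ has a branch point.

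Let $\mathcal I$ be the ideal sheaf of $\mathcal C$. Since $\mathcal C$ is smooth, a germ lies in $\mathcal I^2$ exactly when it and its gradient vanish on $\mathcal C$. Call a holomorphic germ $v$ *adapted* if $v=P^*$ and $dv=\lambda$ on $\mathcal C$.

**Lemma 5.** The field $Z$ is tangent to $\mathcal C$, and the zeros of $\Phi$ on $\mathcal C$ are isolated. Adapted germs exist at every point of $\mathcal C$, are unique modulo $\mathcal I^2$, and satisfy $Zv\in\mathcal I^2$.

*Proof.* Every component contains an arc $\Gamma_i$, on which $Z$ is tangent and $\Phi>0$. The identity theorem gives the first sentence.

Near $\Gamma_i$, let $\xi(z)$ be the initial state of the trajectory through $z$, and put $\varphi=\lambda_x(0)\cdot\xi(z)$. Then $Z\varphi=0$, and $d\varphi=\lambda$ on $\Gamma_i$ by (4). Therefore

$$\lambda\cdot Z=0,\qquad Z\lambda+(\partial_zZ)^\top\lambda=0$$

on $\Gamma$, and hence on $\mathcal C$. The first identity shows that $\lambda$ annihilates the tangent of $\mathcal C$, so adapted germs exist. The two identities say that $Zv$ and $d(Zv)$ vanish on $\mathcal C$. Uniqueness is immediate. ∎

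### C. Obstructed Points

**Definition 6.** A point $z\in\mathcal C$ is *removable* if some adapted germ $v$ at $z$ satisfies

$$N_\ell\cdot\nabla_xv\in\mathcal J_\ell:=(D_\ell)+\mathcal I^2\qquad\text{for all }\ell.\tag{5}$$

Otherwise $z$ is *obstructed*.

Let $\mathfrak m_z$ be the maximal ideal at $z$. The zeros of $\Phi$ on $\mathcal C$ are isolated, so for some $s$,

$$\mathfrak m_z^s\subset\mathcal J_\ell\quad\text{at }z,\text{ for all }\ell.\tag{6}$$

Thus (5) is a finite linear system in the Taylor coefficients of $v$.

**Proposition 7.** A point of $\mathcal C$ at which at most one denominator vanishes is removable. A point at which $D_\ell=0$ and $N_\ell\cdot\lambda_x\ne0$ for some $\ell$ is obstructed.

*Proof.* Let $v$ be adapted. Condition (5) is vacuous for indices with $D_\ell(z)\neq0$. If only $D_\ell$ vanishes, then $\Phi_\ell$ is a unit and $\Phi_\ell N_\ell\cdot\nabla_xv\equiv Zv$ modulo $D_\ell$. Lemma 5 then gives (5). The second claim follows by evaluating (5) at $z$. ∎

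## IV. Convergence Rates

### A. Upper Bound

The upper bound rests on three lemmas, which are proved in the appendices.

**Lemma 8.** There is a smooth real function $w$ near $K$, analytic and adapted near $\Gamma$, such that:

(a) $P^*-w\ge0$ on $S_0$, and its zeros there are the nondegenerate minimizers $(0,\xi_i)$.

(b) $w-p\ge0$ on $K$, and its zeros there are the nondegenerate minimizers $z_i$.

(c) $-\mathcal L_fw>0$ on $K\setminus\Gamma$, and $-\mathcal L_fw=\eta|\xi(z)-\xi_i|^2$ near $\Gamma_i$ for a constant $\eta>0$.

Let $S$ be $K$ or $S_0$. We say that $F\in\mathcal O_R$ is *certified on $S$* if

$$F=Q+u^\top Gu.\tag{7}$$

Here $u$ is a vector over $\mathcal O_R$, $G$ is a symmetric polynomial matrix that is positive definite on $S$, and $Q$ is a polynomial satisfying the conclusion of Theorem 2(b).

**Lemma 9.** Let $F\in\mathcal O_R$.

(a) If $F\ge0$ on $S$ and its zeros in $S$ are finitely many nondegenerate minimizers, then $F$ is certified on $S$.

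(b) Let $\mathcal C$ be a continuation to a neighborhood of $K_R$, and let the entries of $u\in\mathcal O_R^m$ generate $\mathcal I$. If $F\in\mathcal I^2$ and $F\ge c|u|^2$ on a real neighborhood of $K$, then $F$ is certified on $K$.

**Lemma 10.** Let $y$ be a vector over $\mathcal O_R$. Consider finitely many affine first-order differential operators $\mathscr D$ with real polynomial coefficients, such that each $\mathscr Dy$ is certified on a set $S_{\mathscr D}\in\{K,S_0\}$. Then there are $\rho>R$ and polynomial vectors $y^{(k)}$ of degree at most $2k$ with

$$\mathscr Dy^{(k)}+C\rho^{-2k}\in\Sigma[S_{\mathscr D}]_{\le2k+C}\qquad\text{for every }\mathscr D.$$

**Theorem 11.** Assume A1–A3, and let $\mathcal C$ be a continuation to a neighborhood of $K_R$, with $R\ge1$. Then $d_{c,k}-P^*=O(\rho^{-2k})$ for some $\rho>R$. If $K_R$ contains no obstructed point, then also

$$d_{r,k}-P^*=O(\rho^{-2k})\quad\text{for some }\rho>R.$$

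The latter holds in particular if no two denominators vanish at the same point of $\mathcal C\cap K_R$.

*Proof.* We first treat $d_{r,k}$. Shrink the neighborhood so that $\Phi$ has finitely many zeros $y$ on $\mathcal C$, all removable. Choose $s$ so that (6) holds at each of them. Let $u\in\mathcal O_R^m$ generate $\mathcal I$.

*Step 1: a global adapted function.* At each $y$, take a germ as in Definition 6. At the other points of $\mathcal C$, take any adapted germ. By Lemma 5, these germs define a section modulo $\mathcal I^2\cap\bigcap_y\mathfrak m_y^{s+1}$. Theorem B lifts it to a holomorphic function $v_0$. This function is adapted, and by (6) it satisfies (5) everywhere. Both properties survive averaging with the conjugate, so we may take $v_0\in\mathcal O_R$.

*Step 2: the real inequalities.* Let $w$ be as in Lemma 8. Near $\Gamma$ we have $w-v_0\in\mathcal I^2$. On $K\setminus\Gamma$ we have $u\ne0$, and on $K$ we have $\Phi>0$. A partition of unity therefore gives

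$$w=v_0+\Phi^2u^\top Hu$$

on a compact real neighborhood $K'$ of $K$, with a smooth matrix $H$. If $K'$ is small, then $-\mathcal L_fw\ge c|u|^2$ on $K'$ by Lemma 8(c). Also $|\mathcal L_fu|\le C|u|$ on $K'$, because $Z$ is tangent to $\mathcal C$.

Choose a polynomial matrix $H'$ that is $C^2$-close to $H$ on $K'$, and put

$$v=v_0+\Phi^2u^\top H'u\in\mathcal O_R.$$

This function is adapted, and the factor $\Phi^2$ preserves (5). Both $|v-w|$ and $|\mathcal L_f(v-w)|$ are at most an arbitrarily small multiple of $|u|^2$. The vector $u$ vanishes at $(0,\xi_i)$ and $z_i$. By quadratic growth, $v$ therefore inherits properties (a) and (b) of Lemma 8. Moreover,

$$\sigma:=-\mathcal L_fv\ge c|u|^2\quad\text{on }K'.$$

*Step 3: the multipliers.* By (5) and Theorem B, there are $q^0_\ell\in\mathcal O_R$ with $N_\ell\cdot\nabla_xv-D_\ell q_\ell^0\in\mathcal I^2$. Consider the targets

$$\hat q_\ell=\frac{N_\ell\cdot\nabla_xv}{D_\ell}+\frac{\sigma}{L+1}.$$

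Since $Zv\in\mathcal I^2$, we have $\hat q_\ell=q_\ell^0+u^\top H_\ell u$ on $K'$ with $H_\ell$ continuous. Replacing $H_\ell$ by a close polynomial matrix gives $q_\ell\in\mathcal O_R$ with

$$|q_\ell-\hat q_\ell|\le\frac{\sigma}{2L(L+1)}\quad\text{on }K'.$$

Hence $F_0$ and every $F_\ell/D_\ell$ are at least $\sigma/(2L+2)$ on $K'$. By construction $F_\ell\in\mathcal I^2$ for $\ell\ge1$, so (3) gives $\Phi F_0\in\mathcal I^2$. The zeros of $\Phi$ on $\mathcal C$ are isolated, and thus $F_0\in\mathcal I^2$.

*Step 4: truncation.* By Lemma 9, $P^*-v$ is certified on $S_0$, and $v-p,F_0,\dots,F_L$ are certified on $K$. Lemma 10 gives polynomials $v^{(k)},q_\ell^{(k)}$ that satisfy each constraint of (2), with $\gamma=P^*$, after adding $\varepsilon=C\rho^{-2k}$.

Choose $\delta>0$ with $D_\ell-\delta\in\Sigma[K]$ for all $\ell$ and $\Phi-\delta\in\Sigma[K]$. Set $\varepsilon'=(1+L/\delta)\varepsilon$. Since $T-t\in\Sigma[K]$, the point

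$$v^{(k)}+\varepsilon+\varepsilon'(T-t),\qquad q^{(k)}_\ell+\varepsilon/\delta,\qquad\gamma=P^*+2\varepsilon+\varepsilon'T$$

is feasible at level $k+C$. The shift in level only changes the constant.

For $d_{c,k}$, lift modulo $\mathcal I^2$ in Step 1, ignore (5), and omit Step 3. Then apply Lemma 9(b) to $-Zv$ and repeat Step 4. The last sentence of the theorem follows from Proposition 7. ∎

With $R=1$, Theorem 11 gives geometric convergence under A1–A3 alone. The next corollary gives a rate that can be read from the optimal trajectories.

**Corollary 12.** Let $E_R$ be the closed Bernstein ellipse of $[0,T]$ with parameter $R$. Suppose each optimal trajectory extends to a holomorphic solution near $E_R$, along which no denominator vanishes. Suppose also that none re-enters $X$ during $[0,T]$ after leaving it. Then $d_{r,k}-P^*=O(R^{-2k})$.

*Proof.* Testing against Chebyshev polynomials in $t$ gives $K_R\subset E_R\times\mathbb C^n$. The graphs over a slightly larger open ellipse are disjoint. The linear equation (4) extends $\lambda$ to them, so they form a continuation. ∎

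### B. Lower Bound

For lower bounds we add:

- **A4:** The description of $X_0$ has no equality constraints. Each $t_i$ is positive, and $x(t\mid\xi_i)$ lies in the interior of $X$ for $t\in[0,t_i]$.

**Lemma 13.** Assume A1–A4. Let $(\gamma,v,q)$ be feasible for (2) at level $k$, with $\varepsilon=\gamma-P^*\le1$. Put

$$h=(v-P^*,\ dv-\lambda,\ F_1,dF_1,\dots,F_L,dF_L).$$

Then $\int_0^{t_i}|h|\,dt\le Ck^C\sqrt\varepsilon$ along $\Gamma_i$. On each compact subset of $\mathbb C^{n+1}$, the polynomials $v,q_\ell$ are bounded by $e^{Ck}$.

*Proof.* Let $M\ge1$ stand for quantities of the form $Ck^C$. The active gradients at $\xi_i$ are independent, so $X_0$ contains a small full-dimensional simplex $\Xi$ with vertex $\xi_i$. By A4, the tube

$$\mathcal T=\{(t,x(t\mid\xi)):t\in[0,t_i],\ \xi\in\Xi\}$$

lies in $K$. It is compact, subanalytic, and the closure of its interior. Such sets satisfy a Markov inequality $\max_{\mathcal T}|dQ|\le C(\deg Q)^C\max_{\mathcal T}|Q|$ for polynomials $Q$ [20].

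On $\mathcal T$ we have $p\le v\le P^*+1$, and so $|dv|\le M$. The inequalities $F_\ell\ge0$ bound each $q_\ell$ from below, and $F_0\ge0$ then bounds it from above. Thus $|q_\ell|\le M$ on $\mathcal T$. The tube contains a ball, which gives the complex bound $e^{Ck}$. Iterating Markov's inequality in Taylor's formula bounds all derivatives of $v,q_\ell$ up to order three by $M$, within distance $1/M$ of $\mathcal T$.

Put $\sigma=-\mathcal L_fv=F_0+\sum_\ell F_\ell/D_\ell$. Along $\Gamma_i$,

$$\varepsilon=[\gamma-v(0,\xi_i)]+\int_0^{t_i}\sigma\,dt+(v-p)(z_i),$$

and all three terms are nonnegative. Hence $0\le v-P^*\le\varepsilon$ for $t\le t_i$, and $\int F_\ell\,dt\le C\varepsilon$.

Suppose a function $g\ge0$ and its Hessian are bounded by $M$ on a ball of radius $1/M$. Taylor's formula with step $(g/M^3)^{1/2}$ gives $|\nabla g|\le2M^{3/2}\sqrt g$ at the center. Apply this in the variable $x$, and use Cauchy–Schwarz:

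$$|\nabla_x(v-p)(z_i)|+\int_0^{t_i}\Big(|\nabla_x\sigma|+\sum_\ell|\nabla_xF_\ell|\Big)dt\le M\sqrt\varepsilon.$$

The error $e=\nabla_xv-\lambda_x$ solves $\dot e=-(\partial_xf)^\top e-\nabla_x\sigma$. Grönwall's inequality gives $|e|\le M\sqrt\varepsilon$.

It remains to bound the time derivatives. First, $\partial_tv-\lambda_t=-\sigma-f\cdot e$. Second, let $g=F_\ell|_{\Gamma_i}$. The interpolation inequality $\|\dot g\|_1^2\le C\|g\|_1(\|g\|_1+\|\ddot g\|_1)$ on $[0,t_i]$ gives $\|\dot g\|_1\le M\sqrt\varepsilon$. Finally, $\partial_tF_\ell=\dot g-f\cdot\nabla_xF_\ell$. ∎

**Theorem 14.** Assume A1–A4. If some continuation has an obstructed point, then $d_{r,k}-P^*\ge e^{-Ck}$ for all $k\ge1$.

*Proof.* Let $z^\circ$ be obstructed, and let $v_0$ be an adapted germ there. Write $\mathfrak m=\mathfrak m_{z^\circ}$ and take $s$ from (6). Consider the affine map on germs

$$\mathscr A(v,q)=(v-v_0,F_1,\dots,F_L)\quad\text{modulo }\mathcal I^2+\mathfrak m^{s+1}.$$

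Its image is an affine subspace of a finite-dimensional space. Suppose $\mathscr A(v,q)=0$. Subtracting an element of $\mathfrak m^{s+1}$ makes $v$ adapted and changes $N_\ell\cdot\nabla_xv$ by an element of $\mathfrak m^s$. By (6), condition (5) would then hold, a contradiction. Therefore $|\mathscr A(v,q)|\ge c$ for all germs.

Now take a feasible point with $\varepsilon=\gamma-P^*\le1$. The vector $h$ of Lemma 13 is holomorphic on $\mathcal C$. Choose a connected, relatively compact open set $\mathcal C'\subset\mathcal C$ containing $z^\circ$ and the arc $t\in[0,t_i]$ of some $\Gamma_i$. We have $|h|\le e^{Ck}$ on $\mathcal C'$, and $|\dot h|\le e^{Ck}$ on the arc. On the arc it follows that

$$\max|h|^2\le e^{Ck}\int|h|\,dt\le e^{Ck}\sqrt\varepsilon.$$

The arc has positive harmonic measure in $\mathcal C'$. The two-constants theorem thus gives $|h|\le e^{Ck}\varepsilon^\omega$ on a fixed neighborhood of $z^\circ$ in $\mathcal C$, with a fixed $\omega>0$.

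In coordinates that straighten $\mathcal C$, the entries of $\mathscr A(v,q)$ are linear combinations of finitely many Taylor coefficients of $h$. Cauchy's estimates give $c\le e^{Ck}\varepsilon^\omega$, which is the claim. ∎

### C. A Dichotomy

Call convergence *supergeometric* if the error is $O(R^{-k})$ for every $R$.

**Corollary 15.** Assume A1–A4, and suppose there is a continuation $\mathcal C$ to all of $\mathbb C^{n+1}$. Then the cleared hierarchy converges supergeometrically. The sum-of-rational hierarchy does so if and only if $\mathcal C$ has no obstructed point. Otherwise

$$e^{-Ck}\le d_{r,k}-P^*\le e^{-ck}\quad\text{for large }k.$$

*Proof.* For the supergeometric statements, apply Theorem 11 with every $R$. In the obstructed case, apply Theorem 14, together with Theorem 11 at $R=1$. ∎

## V. Examples

### A. Michaelis–Menten Kinetics

**Corollary 16.** Assume A1–A3 for an autonomous scalar system with pairwise coprime denominators $D_\ell(x)$. Let $X$ be an interval with no interior equilibrium. Suppose the complex zeros $a_j$ of $f$ are all real and simple, and all ratios $f'(a_i)/f'(a_j)$ are rational. Then $d_{r,k}$ converges supergeometrically.

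*Proof.* Partial fractions give

$$\frac1{f(x)}=A'(x)+\sum_j\frac{m_j}{\omega(x-a_j)},$$

with a real polynomial $A$, nonzero integers $m_j$, and $\omega>0$. Hence

$$\Psi(t,x)=e^{\omega(A(x)-t)}\prod_j(x-a_j)^{m_j}$$

is a first integral. By A3, no $\xi_i$ is an equilibrium.

The level set $\{\Psi=\Psi(0,\xi_i)\}$ is smooth because $\partial_t\Psi=-\omega\Psi\ne0$. It is closed in $\mathbb C^2$, because $\Psi$ tends to $0$ or $\infty$ as $x\to a_j$, locally uniformly in $t$. On the interval $X\setminus\{f=0\}$, the derivative $\partial_x\log|\Psi|=\omega/f$ has constant sign. The level sets are therefore distinct, and the $i$th meets $K$ exactly in $\Gamma_i$. On it, the costate is a constant multiple of $(-1,1/f)$, which is holomorphic.

The components that meet $\Gamma$ thus form a continuation to $\mathbb C^2$. Coprimality excludes common zeros, so Theorem 11 applies for every $R$. ∎

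The conditions on $f$ hold for $\dot x=b-Vx/(\kappa+x)$ with any $b,V,\kappa>0$. They also hold for elimination by two enzymes,

$$\dot x=-\frac{x}{\kappa_1+x}-\frac{x}{\kappa_2+x},$$

with rational $0<\kappa_1<\kappa_2$, where the zeros are $0$ and $-(\kappa_1+\kappa_2)/2$. For this system, take $X=[0,2]$, $X_0=[1/2,1]$ and $p=-x$. The unique optimizer $(T,1/2)$ satisfies A3. Best polynomial approximation of $f$ on $X$ is only geometric, with a ratio that tends to $1$ as $\kappa_1\to0$. The peak bounds nevertheless converge supergeometrically.

### B. Two Crossing Denominators

Fix $a>0$, $T=1$ and $p=x_1$, and consider

$$\dot x_1=1+\frac{x_2}{a+t+x_2}-\frac{x_2}{a+t},\qquad\dot x_2=0.\tag{8}$$

Here $D_1=a+t+x_2$ and $D_2=a+t$. Take

$$X=[-2,2]\times[-a/2,a/2],\qquad X_0=[-1,0]\times[-a/2,a/2],$$

each described by its linear constraints and an inactive ball constraint.

**Theorem 17.** Let $\rho=1+2a+2\sqrt{a+a^2}$. For (8), $d_{c,1}=P^*=1$, whereas for large $k$,

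$$k^{-C}\rho^{-4k}\le d_{r,k}-P^*\le C\rho^{-4k}.$$

*Proof.* Since $\dot x_1=1-x_2^2/\Phi$, we have $J=\xi_1+t-\xi_2^2\int_0^t\Phi^{-1}ds$. The unique optimizer is $t=1$, $\xi=0$, and A1–A4 hold. The function $v=x_1+1-t$ satisfies $-Zv=x_2^2$ and proves $d_{c,1}=1$. The continuation is the line $\{(t,t,0)\}$, with $\lambda=(-1,1,0)$. Both denominators vanish on it at $t=-a$.

*Lower bound.* Take a feasible point with $\varepsilon=\gamma-1\le1$. On the line,

$$\varphi(t):=\partial_{x_2}F_2-(\partial_{x_1}v-1)=(a+t)\,\partial_{x_2}q_2+1.$$

This polynomial has degree at most $2k$, and $\varphi(-a)=1$. The Bernstein growth inequality, the Nikolskii inequality and Lemma 13 give

$$1\le\rho^{2k}\max_{[0,1]}|\varphi|\le Ck^2\rho^{2k}\int_0^1|\varphi|\,dt\le Ck^C\rho^{2k}\sqrt\varepsilon.$$

*Upper bound.* With the Chebyshev polynomial $\mathsf T_{2k}$, put

$$\eta=\frac1{\mathsf T_{2k}(1+2a)}\le2\rho^{-2k},\qquad e=\eta\,\mathsf T_{2k}(1-2t),\qquad g=\frac{1-e}{a+t}.$$

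Since $e(-a)=1$, $g$ is a polynomial. For large $k$, $g\ge g_*:=1/(2a+2)$ on $[0,1]$. Fix $b>0$ with $bD_1<g_*$ on $K$. Then fix $\delta>0$ below the minima on $K$ of $D_1$, $D_2$, $bD_2$ and $g_*-bD_1$. Set $\varepsilon=\eta^2/(4\delta^2)$ and

$$\gamma=1+2\varepsilon,\quad v=x_1+\gamma(1-t),\quad q_1=x_2g-bx_2^2+\varepsilon,\quad q_2=2\varepsilon-q_1.$$

The first two constraints of (2) hold, $F_0=0$, and

$$F_1=(g-bD_1)x_2^2+\varepsilon D_1-ex_2,\qquad F_2=bD_2x_2^2+\varepsilon D_2+ex_2.$$

We have the identity

$$\delta(x_2^2+\varepsilon)\pm ex_2=\frac{\delta}{2\eta}\Big[(\eta+e)(x_2\pm\sqrt\varepsilon)^2+(\eta-e)(x_2\mp\sqrt\varepsilon)^2\Big].$$

The univariate polynomials $\eta\pm e$ and $g-g_*$ are nonnegative on $[0,1]$. By the Markov–Lukács theorem, they lie in $\Sigma[K]_{\le2k+2}$. The remaining coefficients in $F_1,F_2$ are fixed polynomials that are positive on $K$. Hence $F_1,F_2\in\Sigma[K]_{\le2k+C}$, which proves the upper bound. ∎

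As $\varepsilon\to0$, the level needed for accuracy $\varepsilon$ is thus asymptotic to $\log(1/\varepsilon)/(4\log\rho)$, where $\log\rho\sim2\sqrt a$ for small $a$.

## VI. Conclusion

For nondegenerate peak problems, the sum-of-rational hierarchy attains the same rate guarantee as the cleared hierarchy until the complex optimal trajectory meets an obstructed common zero of two denominators. Such a point rules out both finite and supergeometric convergence, even when clearing is exact. The accuracy advantage observed in [1] is therefore not universal.

Theorem 17 shows that the exponent $2k$ in Corollary 12 cannot be raised beyond $4k$. We do not know its best general value. The constants in our bounds are not explicit. The dichotomy also requires a global continuation, which is a special property. For trajectories that continue only to a bounded region, Theorems 11 and 14 still apply, but the exact rate remains open.

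## Appendix A. A Smooth Optimal Auxiliary Function

*Proof of Lemma 8.* Cut off $f$ outside a neighborhood of $K$ to obtain a smooth, compactly supported field. Its flow makes $(t,\xi)$ global coordinates, in which $p=J$ and, near $K$, $\mathcal L_f=\partial_t$.

Choose smooth functions $\kappa_0,\kappa\ge0$ whose zero sets are $X_0$ and $X$. Put

$$\Theta(t,\xi)=\kappa_0(\xi)+\int_0^t\kappa(x(s\mid\xi))\,ds.$$

Then $\partial_t\Theta=0$ on $K$, and $\mathcal F=K\cap\{\Theta=0\}$ is the feasible set of Problem 1.

For $\xi$ near $\xi_i$, let $J_i(\xi)$ be the maximum of $J(t,\xi)$ over the times $t\in[0,T]$ near $t_i$. If $0<t_i<T$, then $\partial_t^2J<0$, and $J_i$ is analytic by the implicit function theorem. Its Hessian is a Schur complement of that of $J$. If $t_i\in\{0,T\}$, then $\partial_tJ\ne0$ and $J_i=J(t_i,\cdot)$. In both cases, $\xi_i$ is a nondegenerate maximizer of $J_i$ on $X_0$, and $\nabla J_i(\xi_i)=\lambda_x(0)$.

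The time $t_i$ is the only optimal time for $\xi_i$. By compactness, there are small disjoint balls $B_i$ around the points $\xi_i$ with $J\le J_i$ on $\mathcal F\cap\{\xi\in B_i\}$. Take smooth cutoffs $0\le\chi_i\le1$, supported in $B_i$ and equal to $1$ near $\xi_i$. Let $\chi_0=1-\sum_i\chi_i$. Let $P'<P^*$ bound $J$ on $\mathcal F\cap\{\xi\in\operatorname{supp}\chi_0\}$. Define

$$\beta=\chi_0P'+\sum_i\chi_iJ_i,\qquad e=\chi_0+\sum_i\chi_i|\xi-\xi_i|^2,\qquad w_1=\beta+\eta(T+1-t)e.$$

We have $P^*-\beta\ge ce$ on $X_0$, so $w_1$ satisfies (a) for small $\eta>0$. It is analytic and adapted near $\Gamma$.

On $\mathcal F$ we have $\beta\ge J$, and $w_1>J$ except at the points $z_i$. Near $z_i$,

$$w_1-J=(J_i-J)+\eta(T+1-t)|\xi-\xi_i|^2.$$

If $t_i$ is interior, this function has zero gradient and a positive definite Hessian at $z_i$. If $t_i$ is an endpoint, it has a positive inward time derivative, zero gradient in $\xi$, and a positive definite Hessian in $\xi$. Thus $z_i$ is a nondegenerate minimizer on $K$.

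Consider the sets

$$\{z\in K:w_1\le p\}\setminus\{z_i\}_i\qquad\text{and}\qquad\{z\in K:e=0\}\setminus\Gamma.$$

The first is compact because the $z_i$ are strict local minimizers. The second is compact because an exiting optimal trajectory stays outside $X$ for a positive time. Both are disjoint from $\mathcal F$, so $\Theta\ge2\delta$ on them for some $\delta>0$.

Take a smooth $\chi\ge0$ that vanishes on $(-\infty,\delta]$ and is large on $[2\delta,\infty)$. Set

$$w=w_1+(T+1-t)\chi(\Theta).$$

Then $w=w_1$ near $\mathcal F$, and (a) and (b) hold. On $K$ we have $-\mathcal L_fw=\eta e+\chi(\Theta)$, which gives (c). ∎

## Appendix B. Holomorphic Certificates

### A. Proof of Lemma 9

Let $H$ be a symmetric matrix over $\mathcal O_R$, and let $\delta>0$. By Oka–Weil, there is a symmetric real polynomial matrix $G$ with $\|H-G-2\delta I\|<\delta$ on $K_R$. As in [14], the binomial series provides a square root. We obtain a symmetric $W$ over $\mathcal O_R$ with

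$$H=G+W^2,\qquad\|W^2\|<3\delta\ \text{ on }K_R.\tag{9}$$

*Part (a).* Let $a$ be a real polynomial vector whose entries generate the square of the ideal of the zeros of $F$ in $S$. Hermite interpolation and Theorem B give $F=Q_0+a^\top Ha$, with a polynomial $Q_0$ and a symmetric $H$ over $\mathcal O_R$. Quadratic growth gives $F\ge4\delta|a|^2$ on $S$ for some $\delta>0$.

By (9), $F=Q+(Wa)^\top(Wa)$, where $Q=Q_0+a^\top Ga$ is a polynomial. On $S$ we have $Q\ge F/4$. At the zeros, $Q$ and $F$ agree to second order. Theorem 2(b) therefore applies to $Q$.

*Part (b).* Theorem B gives $F=u^\top Hu$ with $H$ symmetric over $\mathcal O_R$. By Theorem A, finitely many vectors $s_j\in\mathcal O_R^m$ generate all local relations $s\cdot u=0$. Let $z\in K$, and let $y\ne0$ be a real vector orthogonal to every $s_j(z)$. We claim that $y^\top H(z)y>0$.

If $z\notin\Gamma$, then $u(z)\ne0$. The trivial relations $u_iu_j-u_ju_i=0$ force $y$ to be a multiple of $u(z)$. The claim follows from $F(z)>0$.

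If $z\in\Gamma$, choose $n$ entries of $u$ with independent gradients. They generate $\mathcal I$ near $z$. The relations expressing the other entries through them force $y=du(z)\nu$ for some real vector $\nu$. Hence

$$y^\top H(z)y=\lim_{\tau\to0}F(z+\tau\nu)/\tau^2\ge c|y|^2.$$

As in Finsler's lemma, compactness now shows that $H+C\sum_js_js_j^\top$ is positive definite on $K$ for large $C$. This matrix represents the same $F$, so we may assume $H\succeq4\delta I$ on $K$. Then (9) gives $F=u^\top Gu+(Wu)^\top(Wu)$ with $G\succ0$ on $K$. This has the form (7), with $Q=0$. ∎

### B. Proof of Lemma 10

Small residuals are absorbed through their coefficient norm, as in [14]. To reach the exponent $2k$, we truncate the products in $u^\top Gu$ rather than the factors.

*Lifting to a polydisc.* Choose $\Pi$ by Lemma 3 so that all the identities (7) hold on it. Following Oka, embed $\Pi$ by $\psi$ into the polydisc $\{|\zeta_j|<r^{d_j}\}$. Identify $z$ with $b(\zeta_1,\dots,\zeta_{n+1})$. The image is the submanifold $\{\zeta_j=\psi_j(z)\}$.

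By Theorem B, $y$ and $u$ extend to real power series on the polydisc. Extend $\mathscr D$ by replacing $\partial_{z_i}$ with $\sum_j(\partial_{z_i}\psi_j)\partial_{\zeta_j}$. Theorem B then gives real power series $\beta_j$ with

$$\mathscr Dy=Q+u^\top Gu+\sum_j(\zeta_j-\psi_j)\beta_j.\tag{10}$$

Give $\zeta^\alpha$ the weight $|\alpha|=\sum_jd_j\alpha_j$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Write $u_{[j]}$ for the part of weight $j$, and $u_{\le j}$ for the part of weight at most $j$. Fix $R<\rho<\rho_1<r$. Then $\|u_{[j]}\|\le C\rho_1^{-j}$, and likewise for the other series. Define

$$B_k=\sum_{i+j\le2k}u_{[i]}^\top Gu_{[j]},\qquad E_k=\mathscr Dy_{\le2k}-Q-B_k-\sum_j(\zeta_j-\psi_j)(\beta_j)_{\le2k}.$$

The polynomial $E_k$ has weight at most $2k+C$. By (10) it is a combination of tails, so $\|E_k\|\le C\rho^{-2k}$.

Now substitute $\zeta=\psi(z)$. The vector $y^{(k)}=y_{\le2k}\circ\psi$ has degree at most $2k$, does not depend on $\mathscr D$, and satisfies

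$$\mathscr Dy^{(k)}=Q+B_k+E_k.$$

Norms and weights below refer to the expressions before substitution.

*Testing against a functional.* Write $S=S_{\mathscr D}$. Let $\Lambda$ be a linear functional that is nonnegative on $\Sigma[S]_{\le2k+C_1}$, where $C_1$ is a large fixed constant. Put $\theta=\Lambda(1)^{1/2}$.

Theorem 2(a) gives $1-\psi_j^2\in\Sigma[S]$. Telescoping $1-\psi^{2\alpha}$ then shows that $\Lambda(a^2\psi^{2\alpha})\le\Lambda(a^2)$ for polynomials $a$ with $\deg a+|\alpha|\le k+C$.

Suppose $\deg a\le k$ and $\deg a+|\alpha|\le2k+C$. Moving one factor at a time, split $\alpha=\alpha'+\alpha''$ with $\deg a+|\alpha'|\le k$ and $|\alpha''|\le k+C$. Apply Cauchy–Schwarz to $a\psi^{\alpha'}$ and $\psi^{\alpha''}$:

$$|\Lambda(a\psi^\alpha)|\le\theta\,\Lambda(a^2)^{1/2}.\tag{11}$$

Taking $a=1$ gives $|\Lambda(E_k)|\le C\rho^{-2k}\theta^2$. Also $\Lambda(Q)\ge0$.

Let $A=\Lambda(|u_{\le k}|^2)^{1/2}$. For $m\le k$, the triangle inequality gives

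$$\Lambda(|u_{\le m}|^2)^{1/2}\le A+C\rho_1^{-m}\theta.$$

Decompose

$$B_k=u_{\le k}^\top Gu_{\le k}+2\sum_{j=k+1}^{2k}u_{[j]}^\top Gu_{\le2k-j}.$$

Apply Theorem 2(a) to $G-\delta I$ for a small $\delta>0$, and apply (11) to the sum. This yields

$$\begin{aligned}\Lambda(B_k)&\ge\delta A^2-C\theta\sum_{j=k+1}^{2k}\rho_1^{-j}\big(A+\rho_1^{-(2k-j)}\theta\big)\\&\ge\delta A^2-C\rho_1^{-k}A\theta-Ck\rho_1^{-2k}\theta^2\ \ge\ -C\rho^{-2k}\theta^2.\end{aligned}$$

*Membership.* We have shown that $\Lambda(\mathscr Dy^{(k)}+C\rho^{-2k})\ge0$ for every such $\Lambda$. By separation, this polynomial lies in the closure of $\Sigma[S]_{\le2k+C_1}$, within a space of polynomials of degree at most $2k+C$. Every monomial in that space is a multiple of some $\psi^{\alpha'+\alpha''}$ with $|\alpha'|,|\alpha''|\le k+C$. The identity

$$2(1\pm\psi^{\alpha'+\alpha''})=(\psi^{\alpha'}\pm\psi^{\alpha''})^2+(1-\psi^{2\alpha'})+(1-\psi^{2\alpha''})$$

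shows that a positive constant absorbs every sufficiently small element of the space, at degree $2k+C$. Adding a further $\rho^{-2k}$ therefore gives membership in $\Sigma[S]_{\le2k+C}$. ∎

## References

[1] J. Miller and R. S. Smith, "Peak estimation of rational systems using convex optimization," *Eur. J. Control*, vol. 80, 101088, 2024.

[2] R. M. Lewis and R. B. Vinter, "Relaxation of optimal control problems to equivalent convex programs," *J. Math. Anal. Appl.*, vol. 74, 1980.

[3] G. Fantuzzi and D. Goluskin, "Bounding extreme events in nonlinear dynamics using convex optimization," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[4] F. Bugarin, D. Henrion, and J. B. Lasserre, "Minimizing the sum of many rational functions," *Math. Program. Comput.*, vol. 8, 2016.

[5] J. P. Parker, D. Goluskin, and G. M. Vasil, "A study of the double pendulum using polynomial optimization," *Chaos*, vol. 31, 2021.

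[6] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems Control Lett.*, vol. 100, 2017.

[7] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436.

[8] F. Guo, J. Wang, and J. Zheng, "Exploiting sign symmetries in minimizing sums of rational functions," arXiv:2405.09419.

[9] K. Sehnalová, "On the peak estimation of scalar polynomial systems via integrability," arXiv:2610.26132.

[10] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[11] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

[12] D. Henrion and J. B. Lasserre, "Volume of quasi-homogeneous sublevel sets: Two linear algebra deterministic algorithms with convergence rates," arXiv:2607.29269.

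[13] E. Berthier, J. Carpentier, A. Rudi, and F. Bach, "Infinite-dimensional sums-of-squares for optimal control," in *Proc. IEEE Conf. Decision and Control*, 2022.

[14] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.

[15] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[16] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[17] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.*, vol. 146, 2014.

[18] J. Siciak, "On some extremal functions and their applications in the theory of analytic functions of several complex variables," *Trans. Amer. Math. Soc.*, vol. 105, 1962.

[19] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

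[20] W. Pawłucki and W. Pleśniak, "Markov's inequality and $C^\infty$ functions on sets with polynomial cusps," *Math. Ann.*, vol. 275, 1986.
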